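\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CE}{\mathcal{L}_{\mathrm{CE}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Linear Discriminant Analysis with\\ Logarithmically Many Extra Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear discriminant analysis reduces $K$ Gaussian classes to $K-1$ dimensions without loss. Below that rank, finding the best projection is a non-convex problem, and Fisher's projection can be far from optimal. We show that gradient optimization of a low-rank precision matrix solves this problem at an additive, logarithmic cost in rank. For arbitrary means, priors and target rank $r$, every local minimum of a normalized cross-entropy loss at rank $d\ge r+8\log(K^2\Delta^2/\eps)$ is at most $\eps$ worse than the best cross-entropy attainable from any $r$ linear features. Here $\Delta$ bounds the Mahalanobis distances between the means. The same holds for reduced-rank multinomial logistic regression. A finite-sample version gives a polynomial-time algorithm whose sample size is linear in the dimension. When $\Delta$ and $1/\eps$ are polynomial in $K$, the order $\log K$ is optimal in two senses: at a smaller rank a local minimum can misclassify almost everything, and no polynomial-time algorithm can use $o(\log K)$ extra dimensions unless $\mathrm P=\mathrm{NP}$. In contrast, matching the best misclassification rate is NP-hard even with $cK$ extra dimensions, for a constant $c>0$.
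\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) goes back to \citet{fisher} for two classes and to \citet{rao} for several. When $K$ classes are Gaussian with a common covariance matrix, $K-1$ linear features carry everything that an observation says about its label. With thousands of classes, as in face or image recognition, this is hardly a reduction, and one works at a rank far below $K-1$. The basic question is then which features to keep.

The classical answer, the leading Fisher directions, can spend its rank on classes that are already well separated while merging the others \citep{loog,hamsici}. A natural remedy is to learn the features by gradient descent on a classification loss \citep{torkkola,chen,mensink}. In particular, the LDA-GO method of \citet{shen} factors the precision matrix as $LL^\top$ with $L\in\R^{p\times d}$ and minimizes the cross-entropy. Their landscape analysis uses convexity of the loss in the precision matrix, and it requires $d$ to reach the rank of an unconstrained minimizer. For generic means that rank is at least $\min(p,K-1)$. It therefore leaves open what gradient optimization achieves when the rank constraint actually binds.

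Our answer rests on two facts. First, the cross-entropy of the best classifier on a subspace extends to a convex function of the projection matrix. This extension, known in information theory, differs from the one used by LDA-GO. Second, whatever the rank, the posterior variance of the class mean inside the retained subspace totals only $\mathcal O(\log K)$. We show that this variance controls the curvature that can stop a retained direction from rotating toward a better one. In effect, only $\mathcal O(\log K)$ directions can be stuck, and the others certify near-optimality for the convex problem.

We prove that every local minimum at rank $r+\mathcal O(\log K)$ is essentially as good as the global minimum at rank $r$, for every $r$. The means may be arbitrary: no separation, eigengap or low-rank structure is assumed, and their diameter enters only through its logarithm. We then carry the result over to the training loss and prove matching lower bounds, both for local minima and for all polynomial-time algorithms. A last theorem shows that the choice of criterion matters, since for the misclassification rate the cost rises from order $\log K$ to order $K$.

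The paper proceeds with background and the method, then the theorems and two analytical examples. It contains no numerical experiments. The proofs are in the appendix.

\section{Background}

\subsection{Reduced-Rank Linear Discriminant Analysis}

Let $Y\in\{1,\dots,K\}$, $K\ge2$, have prior probabilities $\pi_k>0$, and let $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$ in $\R^p$ with $\Sigma\succ0$. Let $\Delta\ge1$ satisfy $\|\Sigma^{-1/2}(\mu_k-\mu_l)\|\le\Delta$ for all $k,l$. Logarithms are natural.

The smallest cross-entropy of any classifier based on the features $A^\top X$ is the conditional entropy $H(Y\mid A^\top X)$. Write $R(A)$ for the smallest misclassification rate of such a classifier. The benchmarks at rank $r$ are
\[
H_r^*=\inf_{A\in\R^{p\times r}}H(Y\mid A^\top X),\qquad R_r^*=\inf_{A\in\R^{p\times r}}R(A).
\]
The first problem is the same as maximizing the mutual information $I(Y;A^\top X)$.

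Given an i.i.d.\ sample $\{(x_i,y_i)\}_{i=1}^n$, let $\hat\pi_k$, $\hat\mu_k$ and $\hat\Sigma$ be the class proportions, the class means and the pooled within-class covariance with divisor $n-K$.

\subsection{Related Methods}

To our knowledge, no earlier result compares all local minima with $H_r^*$ for general means below rank $K-1$. The closest work is the following.

\textbf{Optimal projections.} \citet{schervish} found the best single feature for three classes. \citet{hamsici} treat $K$ classes by solving a convex problem for each ordering of the projected means, and add further features greedily. Other methods optimize pairwise surrogates \citep{loog,bian}.

\textbf{Information maximization.} \citet{chen} maximize $I(Y;A^\top X)$ by gradient ascent and note the difficulty of local optima. We rely on the known gradient, Hessian and concavity of mutual information in a Gaussian channel \citep{palomar,payaro,lamarca,reeves}.

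\textbf{Low-rank landscapes.} For the factorization of \citet{burer}, rank-deficient second-order critical points are optimal \citep{journee}. Guarantees at other points typically assume restricted strong convexity \citep{ha}, which fails here. \citet{mei17} bound all local optima of the MaxCut relaxation by averaging second-order conditions, and our argument is in the same spirit. Linear networks have no bad local minima under squared loss \citep{baldi} or without a bottleneck \citep{laurent}, but can have them under other convex losses with a bottleneck \citep{trager}.

\textbf{Rounding with extra dimensions.} For a monotone concave function of $k$ linear statistics of a projection, \citet{tanti} match the best rank-$r$ projection using $\lfloor\sqrt{2k+1/4}-3/2\rfloor$ extra dimensions. Our criterion depends on the $k=\binom K2$ squared distances between projected means. Their bound then equals $K-2$, which is no better than keeping all the discriminant directions.

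\section{Method}

We use the cross-entropy path of LDA-GO with two changes: a penalty that fixes the scale of the features, and a step that leaves saddle points.

\subsection{Precision Parametrization}

For $L\in\R^{p\times d}$, the precision matrix $LL^\top$ gives the discriminants and class probabilities
\[
\delta_k(x;L)=\log\pi_k-\tfrac12\|L^\top(x-\mu_k)\|^2,\qquad
p_k(x;L)=\frac{e^{\delta_k(x;L)}}{\sum_l e^{\delta_l(x;L)}} .
\]
The population cross-entropy is $\CE(L)=-\E\log p_Y(X;L)$. This is the loss of \citet{shen} and, for equal priors, of \citet{mensink}. The fitted probabilities $\hat p_k(x;L)$ use $\hat\pi_k$ and $\hat\mu_k$ in place of $\pi_k$ and $\mu_k$.

\subsection{Within-Class Normalization}

Classical discriminant coordinates satisfy $L^\top\Sigma L=I_d$. We impose this softly, in the population and in the sample:
\begin{align*}
\cL(L)&=\CE(L)+\|L^\top\Sigma L-I_d\|_F^2,\\
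\cL_n(L)&=-\frac1n\sum_{i=1}^n\log\hat p_{y_i}(x_i;L)+\|L^\top\hat\Sigma L-I_d\|_F^2 .
\end{align*}
For $d\le p$ both $\cL$ and $\CE$ have minimum $H_d^*$, so the penalty introduces no bias. It removes degenerate local minima in which some features are pure noise (Section~\ref{sec:noise}).

\subsection{Summary and Algorithm}

Algorithm~\ref{alg} is standard descent along the gradient or a direction of negative curvature. The guarantees below concern the point at which it stops, so they apply to any optimizer that meets the same stopping rule.

\begin{algorithm}[ht]
\caption{Normalized cross-entropy descent}\label{alg}
\begin{algorithmic}[1]
\Require Training data, rank $d$, tolerance $\gamma$, step length $\eta$
\State Estimate $\hat\pi_k,\hat\mu_k$ and set $L\gets0$
\Loop
\If{$\|\nabla\cL_n(L)\|_F>\gamma$} $V\gets\nabla\cL_n(L)/\|\nabla\cL_n(L)\|_F$
\ElsIf{$\lambda_{\min}(\nabla^2\cL_n(L))<-\gamma$} $V\gets$ a corresponding unit eigenvector
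\Else{} \Return $L$
\EndIf
\State Replace $L$ by whichever of $L\pm\eta V$ has the smaller loss
\EndLoop
\end{algorithmic}
\end{algorithm}

\textbf{Complexity.} The penalty has gradient $4\hat\Sigma L(L^\top\hat\Sigma L-I_d)$, and $\hat\Sigma L$ can be computed from the residuals. A gradient or a Hessian-vector product therefore costs $\mathcal O(nd(p+K))$ operations and needs no $p\times p$ matrix.

\textbf{Connection to logistic regression.} Freeing the classifier gives reduced-rank multinomial logistic regression, which is a linear network with a bottleneck of width $d$:
\[
\cL_{\mathrm{LR}}(L,W,b)=-\E\log\operatorname{softmax}_Y(WL^\top X+b),\qquad W\in\R^{K\times d},\ b\in\R^K.
\]
Our main theorem covers this objective too.

\textbf{Choice of rank $d$.} To compete with rank $r$ up to an error $\eps\in(0,1]$, take $d\ge r+m$, where
\begin{equation}\label{eq:m}
m=8\log(K^2\Delta^2/\eps).
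\end{equation}
The number $m$ does not depend on $r$, $p$ or the priors. For $K=10^4$, $\Delta=10$ and $\eps=0.01$, it is about $221$.

\section{Theoretical Analysis}

We give three guarantees followed by three lower bounds, all proved in the Appendix. A \emph{second-order critical point} has zero gradient and positive semi-definite Hessian. Every local minimum is such a point.

\begin{theorem}[Near-Optimality of Local Minima]\label{thm:main}
Let $r\ge1$ and $r+m\le d\le p$. Consider any second-order critical point of
\begin{enumerate}[(a)]
\item the normalized loss $\cL$; or
\item the loss $\CE$, provided the vectors $L^\top(\mu_k-\mu_1)$ span $\R^d$; or
\item the logistic loss $\cL_{\mathrm{LR}}$.
\end{enumerate}
Its class probabilities are the true posterior probabilities given $L^\top X$, and its loss is
\[
H(Y\mid L^\top X)\le H_r^*+\eps .
\]
\end{theorem}

The proof compares $L$ with a convex relaxation of the rank constraint. It therefore also gives bounds against projections of the \emph{same} rank, and the theorem yields a bound on the misclassification rate.

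\begin{theorem}[Information and Risk]\label{thm:info}
Every $L$ in Theorem~\ref{thm:main} satisfies:
\begin{enumerate}[(i)]
\item $H(Y\mid L^\top X)\le\tilde H_d^*+\eps$, where $\tilde H_d^*$ is the value of $H_d^*$ when $\Sigma$ is multiplied by $d/(d-m)$;
\item $I(Y;L^\top X)\ge(1-m/d)\sup_{A\in\R^{p\times d}}I(Y;A^\top X)-\eps$;
\item $R(L)\le R_r^*\log(eK/R_r^*)+\eps$.
\end{enumerate}
\end{theorem}

The training loss inherits this landscape once $n$ is large enough, with linear dependence on $p$.

\begin{theorem}[Finite-Sample Guarantee]\label{thm:sample}
There are absolute constants $c_1,c_2$ with the following property. Let $r+m\le d\le p$ and $\alpha\in(0,1)$, and put
\[
B=\frac{d\,\Delta\max(\|\Sigma\|,\|\Sigma^{-1}\|)}{\eps\,\alpha\min_k\pi_k},\qquad
\gamma=B^{-c_1},\qquad \eta=\frac{\gamma}{B^{c_2}\sqrt p}.
\]
If $n\ge B^{c_1}p$, then with probability at least $1-\alpha$, every $L$ with $\|\nabla\cL_n(L)\|_F\le\gamma$ and $\nabla^2\cL_n(L)\succeq-\gamma I$ has test loss
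\[
-\E_{X,Y}\log\hat p_Y(X;L)\le H_r^*+2\eps ,
\]
and Algorithm~\ref{alg} returns such an $L$ within $3(d+\log K)/(\gamma\eta^2)$ steps.
\end{theorem}

When $\Delta$ and $1/\eps$ are polynomial in $K$, we have $m=\mathcal O(\log K)$. The lower bounds are set in this regime, with $\Sigma=I$ and equal priors. The first shows that a smaller multiple of $\log K$ does not suffice in Theorem~\ref{thm:main}.

\begin{theorem}[Bad Local Minima at Logarithmic Rank]\label{thm:bad}
For every $d\ge3$ there are $K=4^d$ means with $\Delta\le K^8$ and $H_1^*\le Ke^{-K^2/8}$ for which each objective in Theorem~\ref{thm:main} has a rank-$d$ local minimum with
\[
H(Y\mid L^\top X)\ge\tfrac12\log K,\qquad R(L)\ge1-K^{-1/2}.
\]
The spanning condition in (b) holds at this point.
\end{theorem}

Nor can a different algorithm avoid the logarithm. In the next two theorems the input consists of $r$ and $K$ rational mean vectors with $\Delta\le K^2$, and the output is a rational matrix $L$. Both theorems extend to randomized algorithms under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

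\begin{theorem}[Hardness for Cross-Entropy]\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$. For every $a\ge3$ there is $c>0$ such that no polynomial-time algorithm finds, whenever $H_r^*\le K^{-a}$, a matrix $L$ with at most $r+c\log K$ columns and $R(L)\le K^{-2}$. In particular, none guarantees $H(Y\mid L^\top X)\le H_r^*+K^{-3}$ with that many columns.
\end{theorem}

Theorem~\ref{thm:sample}, applied to simulated data with $\eps=K^{-3}$, solves the first task with $\lceil72\log K\rceil$ extra columns. Gradient optimization thus uses the fewest extra dimensions possible in polynomial time, up to a constant factor. The last theorem shows that Theorem~\ref{thm:sample} has no analogue with $R_r^*$ in place of $H_r^*$.

\begin{theorem}[Hardness for Misclassification]\label{thm:error}
Assume $\mathrm P\ne\mathrm{NP}$. There is $c>0$ such that no polynomial-time algorithm always finds a matrix $L$ with at most $r+cK$ columns and $R(L)\le R_r^*+c$.
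\end{theorem}

Since $K-1$ columns always suffice, the order $K$ is also sharp.

\section{Examples}

Both examples have $\Sigma=I$ and equal priors.

\subsection{Fisher's Projection Needs Linearly Many Extra Dimensions}

Let $K=8s$ and number the coordinates $0,\dots,s$. Coordinate $0$ of $\mu_k$ is $kK$. For $j\ge1$, coordinate $j$ equals $K^3,-K^3,-K^3,K^3$ on classes $4j-3,\dots,4j$ and is zero on the others. The between-class covariance is diagonal, with an entry below $K^4$ at coordinate $0$ and entries $4K^5$ elsewhere.

At every rank $d\le K/8$, Fisher's projection therefore discards coordinate $0$. The projected means take at most $2s+1$ values, so the error is at least $3/4-1/K$. Yet coordinate $0$ alone gives $H_1^*\le Ke^{-K^2/8}$, by \eqref{eq:sep} below. By Theorem~\ref{thm:main} with $\eps=1/K$, for large $K$ every local minimum of $\cL$ at rank $\lceil1+m\rceil=\mathcal O(\log K)$ has error at most $2/K$.

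\subsection{The Role of Normalization}\label{sec:noise}

Take two classes with means $\pm\mu\ne0$ and $d<p$. Choose $L_0$ with $L_0^\top\mu=0$ and $L_0^\top L_0=4I_d$. For $L$ near $L_0$ put $a=L^\top\mu$. The expansion $\log(1+e^{-t})=\log2-t/2+t^2/8+\mathcal O(t^4)$ gives
\[
\CE(L)=\log2-\|a\|^2+\tfrac12\|La\|^2+\mathcal O(\|a\|^4)=\log2+(1+o(1))\|a\|^2 .
\]
So $L_0$ is a local minimum with chance-level error, although the rank-one precision matrix $\mu\mu^\top/\|\mu\|^2$ is globally optimal. The proviso in Theorem~\ref{thm:main}(b) therefore cannot be dropped. The example also shows that having $d$ at least the rank of a global minimizer, as in \citet[Theorem~2]{shen}, does not by itself exclude bad local minima.

\section{Conclusion}

We determined the order of the extra rank needed to solve reduced-rank LDA efficiently, when the diameter and the inverse accuracy are polynomial in $K$. For cross-entropy it is $\log K$, and every local minimum of the normalized loss achieves it. For the misclassification rate it is $K$.

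Several questions remain. First, we have not optimized the constant in \eqref{eq:m} or the exponents in Theorem~\ref{thm:sample}. Second, our lower bounds let $\Delta$ grow with $K$, and Theorem~\ref{thm:hard} lets $\eps$ shrink, so the separate roles of $K$, $\Delta$ and $\eps$ are not settled. Third, we do not know the best factor that a polynomial-time method can achieve in Theorem~\ref{thm:info}(iii). Finally, the convex relaxation relies on a common Gaussian covariance, and quadratic discriminant analysis would need a different argument.

\begin{thebibliography}{99}\small
\bibitem[Alimonti and Kann(2000)]{alimonti} Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237, 123--134.
\bibitem[Baldi and Hornik(1989)]{baldi} Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 53--58.
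\bibitem[Bian and Tao(2011)]{bian} Bian, W. and Tao, D. (2011). Max-min distance analysis by using sequential SDP relaxation for dimension reduction. \emph{IEEE TPAMI} 33, 1037--1050.
\bibitem[Burer and Monteiro(2003)]{burer} Burer, S. and Monteiro, R. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 329--357.
\bibitem[Chen et~al.(2012)]{chen} Chen, M., Carson, W., Rodrigues, M., Calderbank, R. and Carin, L. (2012). Communications inspired linear discriminant analysis. \emph{ICML}. arXiv:1206.6397.
\bibitem[Fisher(1936)]{fisher} Fisher, R.~A. (1936). The use of multiple measurements in taxonomic problems. \emph{Ann. Eugenics} 7, 179--188.
\bibitem[Ha et~al.(2020)]{ha} Ha, W., Liu, H. and Barber, R.~F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30, 2927--2955.
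\bibitem[Hamsici and Martinez(2008)]{hamsici} Hamsici, O. and Martinez, A. (2008). Bayes optimality in linear discriminant analysis. \emph{IEEE TPAMI} 30, 647--657.
\bibitem[Hardt et~al.(2014)]{hardt} Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. \emph{COLT}.
\bibitem[Journ\'ee et~al.(2010)]{journee} Journ\'ee, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20, 2327--2351.
\bibitem[Lamarca(2009)]{lamarca} Lamarca, M. (2009). Linear precoding for mutual information maximization in MIMO systems. \emph{ISWCS}.
\bibitem[Laurent and von Brecht(2018)]{laurent} Laurent, T. and von Brecht, J. (2018). Deep linear networks with arbitrary loss: all local minima are global. \emph{ICML}.
\bibitem[Loog et~al.(2001)]{loog} Loog, M., Duin, R. and Haeb-Umbach, R. (2001). Multiclass linear dimension reduction by weighted pairwise Fisher criteria. \emph{IEEE TPAMI} 23, 762--766.
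\bibitem[Maurer(2016)]{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.
\bibitem[Mei et~al.(2017)]{mei17} Mei, S., Misiakiewicz, T., Montanari, A. and Oliveira, R. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}.
\bibitem[Mei et~al.(2018)]{mei18} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\bibitem[Mensink et~al.(2013)]{mensink} Mensink, T., Verbeek, J., Perronnin, F. and Csurka, G. (2013). Distance-based image classification: generalizing to new classes at near-zero cost. \emph{IEEE TPAMI} 35, 2624--2637.
\bibitem[Palomar and Verd\'u(2006)]{palomar} Palomar, D. and Verd\'u, S. (2006). Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 52, 141--154.
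\bibitem[Payar\'o and Palomar(2009)]{payaro} Payar\'o, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory} 55, 3613--3628.
\bibitem[Rao(1948)]{rao} Rao, C.~R. (1948). The utilization of multiple measurements in problems of biological classification. \emph{J. Roy. Statist. Soc. B} 10, 159--203.
\bibitem[Reeves et~al.(2018)]{reeves} Reeves, G., Pfister, H. and Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{IEEE ISIT}.
\bibitem[Schervish(1984)]{schervish} Schervish, M. (1984). Linear discrimination for three known normal populations. \emph{J. Statist. Plann. Inference} 10, 167--175.
\bibitem[Shen and Dong(2025)]{shen} Shen, C. and Dong, Y. (2025). Linear discriminant analysis with gradient optimization. arXiv:2506.06845.
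\bibitem[Tantipongpipat et~al.(2019)]{tanti} Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J. and Vempala, S. (2019). Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}. arXiv:1902.11281.
\bibitem[Torkkola(2003)]{torkkola} Torkkola, K. (2003). Feature extraction by non-parametric mutual information maximization. \emph{JMLR} 3, 1415--1438.
\bibitem[Trager et~al.(2020)]{trager} Trager, M., Kohn, K. and Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. \emph{ICLR}.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Zuckerman(2007)]{zuckerman} Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.} 3, 103--128.
\end{thebibliography}

\newpage
\appendix
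\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

The substitution $X\mapsto\Sigma^{-1/2}(X-\mu_1)$, $L\mapsto\Sigma^{1/2}L$, with a shift of the logistic intercept, preserves every loss and its second-order critical points. We may therefore assume that $X=\mu_Y+Z$ with $Z\sim\mathcal N(0,I_p)$ and $\|\mu_k\|\le\Delta$. Projections are orthogonal. For a matrix $A$ we write $A_{uv}=u^\top Av$.

\emph{Two convex functions.} Write $\CE(L)=h(LL^\top)$. The differences $\delta_k-\delta_l$ are affine in $LL^\top$, so $h$ is smooth and convex \citep[Theorem~1]{shen}. For $Q\succeq0$ define
\[
H(Q)=H(Y\mid Q^{1/2}\mu_Y+Z),\qquad C=\Cov(\mu_Y\mid Q^{1/2}\mu_Y+Z),\qquad \Gamma=\E C .
\]
Let $P$ be a projection whose range contains that of $M\succeq0$. The class probabilities at precision $M$ are functions of $PX$, and at precision $P$ they are the posterior given $PX$. Hence
\begin{equation}\label{eq:gibbs}
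h(M)\ge h(P)=H(Y\mid PX)=H(P),
\end{equation}
with equality only if the probabilities at $M$ are that posterior.

We use the following known result \citep{lamarca,payaro,reeves}. On the positive definite cone, $H$ is twice differentiable, and for symmetric $D$,
\begin{equation}\label{eq:immse}
H'(Q)[D]=-\tfrac12\tr(\Gamma D),\qquad H''(Q)[D,D]=\tfrac12\E\tr(CDCD)\ge0 .
\end{equation}
By bounded convergence, $H$ and both right-hand sides are continuous on the closed cone. Taylor's formula with these derivatives therefore holds there too, and $H$ is convex and nonincreasing.

\emph{Rotations.} Fix a projection $P$ and unit vectors $u\in\operatorname{range}P$, $v\in\ker P$. Put
\[
u_\theta=u\cos\theta+v\sin\theta,\qquad P_\theta=P-uu^\top+u_\theta u_\theta^\top,\qquad g_{uv}(\theta)=H(P_\theta)=h(P_\theta).
\]
We have $P_\theta=P+\theta(uv^\top+vu^\top)+\theta^2(vv^\top-uu^\top)+\mathcal O(\theta^3)$. With $C$ and $\Gamma$ taken at $Q=P$, \eqref{eq:immse} gives
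\begin{equation}\label{eq:rot}
g_{uv}'(0)=-\Gamma_{uv},\qquad g_{uv}''(0)=\Gamma_{uu}-\Gamma_{vv}+\E\big[C_{uu}C_{vv}+C_{uv}^2\big].
\end{equation}
If $L^\top L=I_d$ and $LL^\top=P$, then $L^\theta=L+(u_\theta-u)u^\top L$ has orthonormal columns, $L^\theta(L^\theta)^\top=P_\theta$, and $\|L^\theta-L\|_F\le|\theta|$.

\emph{Separated classes.} Let $q_k=\Pr(Y=k\mid PX)$ and $D_{kl}=\|P(\mu_k-\mu_l)\|^2$. Integrating the geometric mean of two Gaussian densities gives
\begin{equation}\label{eq:bhat}
\E\sqrt{q_kq_l}=\sqrt{\pi_k\pi_l}\,e^{-D_{kl}/8}.
\end{equation}
Since $\log(1+t)\le\sqrt t$, we have $q_k\log(1/q_k)\le\sum_{l\ne k}\sqrt{q_kq_l}$. Also $1-\max_kq_k\le\sum_kq_k\log(1/q_k)$ and $(\sum_k\sqrt{\pi_k})^2\le K$. Thus
\begin{equation}\label{eq:sep}
R(P)\le H(P)\le K\max_{k\ne l}e^{-D_{kl}/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof uses three lemmas. The set
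\[
\mathcal Q=\{Q:\ 0\preceq Q\preceq I,\ \tr Q\le d-m\}
\]
contains every projection of rank at most $r$, so $\min_{\mathcal Q}H\le H_r^*$.

\begin{lemma}[Posterior Variance]\label{lem:var}
Let $P$ be a projection of any rank, $C=\Cov(\mu_Y\mid PX)$ and $T=\tr(PC)$. If $v$ is a unit vector with $\lambda=\E C_{vv}>0$, then $\E[TC_{vv}]\le4\lambda\log(K\Delta^2/\lambda)$.
\end{lemma}

\begin{proof}
We have $T=\frac12\sum_{k,l}q_kq_lD_{kl}$. Jensen's inequality, $q_kq_l\le\sqrt{q_kq_l}$ and \eqref{eq:bhat} give
\[
\E e^{T/4}\le\sum_{k,l}\E[q_kq_l]\,e^{D_{kl}/8}\le\sum_{k,l}\sqrt{\pi_k\pi_l}\le K .
\]
Apply Jensen's inequality again, under the probability measure with density $C_{vv}/\lambda$. Since $C_{vv}\le\Delta^2$,
\[
\frac{\E[TC_{vv}]}{4\lambda}\le\log\frac{\E[C_{vv}e^{T/4}]}{\lambda}\le\log\frac{K\Delta^2}{\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}[Critical Subspaces]\label{lem:core}
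Let $P$ be a projection of rank $d$, and let $\xi=\eps/(2d)$. Suppose that $|g_{uv}'(0)|\le\xi$ and $g_{uv}''(0)\ge-\xi$ for all unit $u\in\operatorname{range}P$ and $v\in\ker P$. Then $H(P)\le\min_{\mathcal Q}H+\eps/2$.
\end{lemma}

\begin{proof}
Fix $Q\in\mathcal Q$, and take $C$ and $\Gamma$ at $P$. Convexity gives $H(P)-H(Q)\le\frac12\tr\Gamma(Q-P)$, so it suffices to show $\tr\Gamma(Q-P)\le\eps$. This is clear if $P=I$. Otherwise put $P^\perp=I-P$. Let $\lambda$ be the largest eigenvalue of $P^\perp\Gamma P^\perp$, with unit eigenvector $v\in\ker P$.

\emph{Small $\lambda$.} Suppose $\lambda\le\eps/K$. The matrix $\Gamma\succeq0$ has rank less than $K$, and $Q\preceq I$. Hence $\tr\Gamma(Q-P)\le\tr\Gamma P^\perp\le K\lambda\le\eps$.

\emph{Large $\lambda$.} Suppose $\lambda>\eps/K$. Let $u_1,\dots,u_d$ be an orthonormal basis of the range of $P$ that diagonalizes $P\Gamma P$, with eigenvalues $\lambda_i$. By \eqref{eq:rot} and $C_{uv}^2\le C_{uu}C_{vv}$,
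\[
(\lambda-\lambda_i)_+\le2\E[C_{u_iu_i}C_{vv}]+\xi .
\]
Summing over $i$ and using Lemma~\ref{lem:var} and \eqref{eq:m},
\begin{equation}\label{eq:stuck}
\sum_{i=1}^d(\lambda-\lambda_i)_+\le2\E[TC_{vv}]+d\xi\le m\lambda+d\xi .
\end{equation}

Put $t_i=1-u_i^\top Qu_i\in[0,1]$, so that $\tr(P^\perp Q)\le\sum_it_i-m$. Split $\Gamma$ into its two diagonal blocks and its off-diagonal part. The block $P^\perp\Gamma P^\perp$ is at most $\lambda P^\perp$. The off-diagonal part is orthogonal to $P$, and by \eqref{eq:rot} its operator norm is at most $\xi$. Therefore
\begin{align*}
\tr\Gamma(Q-P)&\le-\sum_i\lambda_it_i+\lambda\Big(\sum_it_i-m\Big)+\xi\tr Q\\
&\le\sum_i(\lambda-\lambda_i)_+-m\lambda+d\xi\le2d\xi=\eps ,
\end{align*}
where the last inequality is \eqref{eq:stuck}.
\end{proof}

\begin{lemma}[Approximate Local Minima]\label{lem:stable}
Let $\tau=\eps/(20d)$ and $0<\rho\le\tau/(200\Delta^6)$. Suppose that $\cL(L')\ge\cL(L)-\tau\rho^2$ whenever $\|L'-L\|_F\le\rho$. Then $\|L^\top L-I_d\|_F\le\rho/2$ and $\cL(L)\le\min_{\mathcal Q}H+\eps$.
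\end{lemma}

\begin{proof}
\emph{Normalization.} Take a singular value decomposition $L=USV^\top$ with $U\in\R^{p\times d}$. Put $P=UU^\top$, $\omega=\|S^2-I_d\|_F$ and
\[
L_s=U\big((1-s)S^2+sI_d\big)^{1/2}V^\top,\qquad0\le s\le1 .
\]
Then $L_sL_s^\top=(1-s)LL^\top+sP$. Convexity of $h$ and \eqref{eq:gibbs} give $\CE(L_s)\le\CE(L)$, and the penalty at $L_s$ is $(1-s)^2\omega^2$. For $s>0$, a singular value $\sigma$ moves to $\sigma_s\ge\sqrt s$, so
\[
|\sigma_s-\sigma|=\frac{s|1-\sigma^2|}{\sigma_s+\sigma}\le\sqrt s\,|1-\sigma^2| .
\]
Thus $\cL(L_s)\le\cL(L)-s\omega^2$ and $\|L_s-L\|_F^2\le s\omega^2$.

If $\omega>\rho/2$, the choice $s\omega^2=\rho^2/4$ contradicts the hypothesis, because $\tau<1/4$. So $\omega\le\rho/2$, and $\bar L=UV^\top$ lies within $\rho/2$ of $L$. It follows that
\begin{equation}\label{eq:round}
H(P)=\cL(\bar L)\le\cL(L)\le H(P)+\tau\rho^2 .
\end{equation}

\emph{Smoothness.} Fix $u,v$ and write $g=g_{uv}$. With $\nu_k=\mu_k-\mu_Y$,
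\[
g(\theta)=\E\log\sum_ke^{a_k(\theta)},\qquad a_k(\theta)=\log(\pi_k/\pi_Y)+\nu_k^\top P_\theta(Z-\nu_k/2).
\]
Let $\Pi$ project onto the span of $u$ and $v$. For $j\ge1$, the $j$th derivative of $P_\theta$ acts on that plane and has norm $2^{j-1}$. Hence $|a_k^{(j)}|\le2^{j-1}\beta$, where $\beta=\Delta^2(1+\|\Pi Z\|)\ge1$.

Let $\langle\cdot\rangle$ average over $k$ with weights proportional to $e^{a_k}$. The second and third derivatives of $\log\sum_ke^{a_k}$ are
\[
\langle a''\rangle+\Var(a'),\qquad \langle a'''\rangle+3\Cov(a',a'')+\big\langle(a'-\langle a'\rangle)^3\big\rangle ,
\]
and both are at most $12\beta^3$ in absolute value. Since $\E(1+\|\Pi Z\|)^3<15$, we get $|g''|,|g'''|\le200\Delta^6\le\tau/\rho$.

\emph{Criticality.} Let $t=\rho/2$. The rotations $\bar L^{\pm t}$ lie within $\rho$ of $L$, so the hypothesis and \eqref{eq:round} give $g(\pm t)\ge g(0)-4\tau t^2$. Taylor's formula yields
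\[
|g'(0)|\le4\tau t+\frac{\tau t}{2\rho}\le10\tau,\qquad g''(0)\ge-8\tau-\frac{\tau t}{3\rho}\ge-10\tau .
\]
As $10\tau=\eps/(2d)$, Lemma~\ref{lem:core} and \eqref{eq:round} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we show that the class probabilities are the posterior given $L^\top X$, and that
\begin{equation}\label{eq:relax}
H(Y\mid L^\top X)\le\min_{\mathcal Q}H+\eps .
\end{equation}

\emph{Case (a).} By Taylor's formula, the hypothesis of Lemma~\ref{lem:stable} holds for all small $\rho$. So $L^\top L=I_d$, and \eqref{eq:gibbs} and the lemma give both claims.

\emph{Case (b).} Here $L$ has rank $d$, so the path $L_s$ above is smooth at $s=0$. The function $s\mapsto\CE(L_s)$ is convex with zero derivative at $0$, which forces equality in \eqref{eq:gibbs} for $M=LL^\top$. Comparing the linear parts of the log-odds gives $(M-P)P(\mu_k-\mu_1)=0$ for all $k$. The vectors $P(\mu_k-\mu_1)$ span the range of $P$, so $M=P$.

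Now $\CE(L^\theta)=g_{uv}(\theta)$ along a smooth curve through a second-order critical point. Thus $g_{uv}'(0)=0$ and $g_{uv}''(0)\ge0$, and Lemma~\ref{lem:core} applies.

\emph{Case (c), full rank.} A fixed change of variables $(L,W)\mapsto(LG,WG^{-\top})$ makes $L^\top L=I_d$. The loss is convex in $(W,b)$, so the critical pair $(W,b)$ is optimal for this $L$ and gives the posterior. Therefore, for some $w_0\in\R^d$ and $b_0\in\R$, the rows of $W$ and the entries of $b$ are
\[
w_k=L^\top\mu_k+w_0,\qquad b_k=\log\pi_k-\tfrac12\|L^\top\mu_k\|^2+b_0 .
\]
Replacing $L$ by $L^\theta$ in these formulas gives a smooth curve along which the loss is $g_{uv}(\theta)$. Lemma~\ref{lem:core} applies as before.

\emph{Case (c), deficient rank.} This is the usual rank-deficiency argument. Write $\cL_{\mathrm{LR}}=f(WL^\top,b)$ with $f$ convex, and let $G$ be the gradient of $f$ in its first argument. Choose a unit vector $z$ with $Lz=0$. Along the line $(L+tyz^\top,\,W+txz^\top)$, the product $WL^\top$ changes by $tWzy^\top+t^2xy^\top$. The second derivative of the loss at $t=0$ is $2x^\top Gy$ plus a term free of $x$. It is nonnegative for all $x$ and $y$, so $G=0$.

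The gradient in $b$ also vanishes, so $f$ is at its global minimum $H(Y\mid X)=H(I)\le\min_{\mathcal Q}H$. The class probabilities are then the posterior given $X$, and they depend only on $L^\top X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}
\begin{proof}
Let $t=1-m/d$, and let $P^*$ be any projection of rank at most $d$. Then $tP^*\in\mathcal Q$, and $H(tP^*)$ is the conditional entropy given $P^*X$ when the noise covariance is $I/t$. So \eqref{eq:relax} gives (i).

Convexity gives $H(tP^*)\le tH(P^*)+(1-t)H(0)$, and $H(0)$ is the entropy of $Y$. This gives (ii).

Fano's inequality gives $H(Y\mid A^\top X)\le R(A)\log(eK/R(A))$, so $H_r^*\le R_r^*\log(eK/R_r^*)$. Part (iii) follows from \eqref{eq:sep} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\begin{proof}
As in \citet{mei18}, we transfer the population landscape by uniform convergence. Here it is enough to verify the hypothesis of Lemma~\ref{lem:stable}.

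Write $x\lesssim y$ if $x\le B^{c}y$ for an absolute constant $c$ that does not depend on $c_1$. Note that $B\ge K\ge2$. Put $\zeta=\sqrt{p/n}\le B^{-c_1/2}$. The constant $c_1$ is chosen last. Whitening changes the norms of the first three derivatives by factors $\lesssim1$. The three events below come from Markov's inequality, each with failure probability at most $\alpha/3$.

\emph{Estimated parameters.} The variance of $\hat\pi_k$ is at most $1/n$. Given the labels, $\E\|\hat\mu_k-\mu_k\|^2=p/(n\hat\pi_k)$. Also $(n-K)\hat\Sigma$ is Wishart, so $\E\|\hat\Sigma-I\|=\mathcal O(\zeta)$ \citep[Theorem~4.7.1]{vershynin}. The first event is
\begin{equation}\label{eq:plug}
\max_k|\hat\pi_k/\pi_k-1|+\max_k\|\hat\mu_k-\mu_k\|+\|\hat\Sigma-I\|\lesssim\zeta .
\end{equation}

\emph{Boundedness.} For large $c_1$, \eqref{eq:plug} gives $\hat\Sigma\succeq I/2$. Hence $\cL_n(L)\ge(\|L\|_F^2/2-d)_+^2/d$, while $\cL_n(0)\le d+\log K$. The function $t\mapsto\cL_n(\sqrt tL)$ is convex, so
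\[
\cL_n(L)\le\cL_n(0)+\tfrac12\|\nabla\cL_n(L)\|_F\|L\|_F .
\]
Thus $\|L\|_F\lesssim1$ whenever $\|\nabla\cL_n(L)\|_F\le1$ or $\cL_n(L)\le\cL_n(0)$.

\emph{Uniform convergence.} Up to a term common to all classes, the logits are affine functions $w_k^\top x+b_k$. If $\|L\|_F\lesssim1$, then $\|w_k\|,|b_k|\lesssim1$, for both the true and the estimated means and priors. Consider all logits obeying these bounds.

The cross-entropy is $\sqrt2$-Lipschitz in the logit vector. Symmetrization and the vector contraction inequality of \citet{maurer} bound the expected supremum of the difference between training and test loss, in either direction, by
\[
4\,\E\sup_{w,b}\frac1n\sum_{i,k}\sigma_{ik}(w_k^\top x_i+b_k)\lesssim\zeta ,
\]
where the $\sigma_{ik}$ are independent random signs. Both suprema are nonnegative, since zero logits are allowed. The second event is that both are $\lesssim\zeta$.

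Since $\E|w^\top X|\le(1+\Delta)\|w\|$, the test loss has Lipschitz constant $\lesssim1$ in $(w,b)$. Together with \eqref{eq:plug}, this gives, uniformly over $\|L\|_F\lesssim1$,
\begin{equation}\label{eq:unif}
|\cL_n(L)-\cL(L)|+\big|\CE(L)+\E_{X,Y}\log\hat p_Y(X;L)\big|\lesssim\zeta .
\end{equation}

\emph{Empirical moments.} Let $G$ be the $n\times p$ matrix of noise vectors, and define a norm on $\R^n$ by
\[
N(y)=\min_{y=y'+y''}\big(\|y'\|_2+\sqrt p\,n^{-1/3}\|y''\|_3\big).
\]
For any norm $N\le\|\cdot\|_2$, Chevet's inequality \citep[Theorem~8.7.1]{vershynin} gives $\E\sup_{\|w\|\le1}N(Gw)=\mathcal O(\sqrt p+\E N(z))$, where $z\sim\mathcal N(0,I_n)$. Here $\E N(z)\le2\sqrt p$. The third event is that this supremum is $\lesssim\sqrt p$.

On this event, any vector with entries $t_i=w^\top x_i+b$, where $\|w\|,|b|\lesssim1$, splits as $t'+t''$ with $n^{-1}\|t'\|_2^2\lesssim\zeta^2$ and $n^{-1}\|t''\|_3^3\lesssim1$. Let $\psi(t)=\min(t^2,|t|^3)$, which satisfies $\psi(s+t)\le8\psi(s)+8\psi(t)$. For $0<\rho\le1$ we obtain
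\begin{equation}\label{eq:mom}
\frac1n\sum_it_i^2\lesssim1,\qquad\frac1n\sum_i|t_i|^3\lesssim\sqrt p,\qquad\frac1n\sum_i\psi(\rho t_i)\lesssim\rho^2\zeta^2+\rho^3 .
\end{equation}

\emph{Transfer.} Let $L$ meet the stopping rule, and let $\|V\|_F\le\rho\le1$. Replacing $L$ by $L+V$ changes each logit by two affine functions of $x$. One is linear in $V$ with coefficients $\lesssim\rho$, and the other is quadratic in $V$ with coefficients $\lesssim\rho^2$.

Log-sum-exp has bounded second and third derivatives, so its second-order Taylor remainder at an increment $y$ is $\mathcal O(\sum_k\psi(y_k))$. By \eqref{eq:mom}, the average of these remainders is $\lesssim\rho^2\zeta^2+\rho^3$. The other terms of degree three or four in $V$, including those of the penalty, are $\lesssim\rho^3$ by \eqref{eq:mom} and Cauchy--Schwarz. The terms of degree one and two are controlled by the stopping rule. Using \eqref{eq:unif}, we find an absolute constant $c_0$ with
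\[
\cL(L+V)\ge\cL(L)-B^{c_0}(\gamma+\zeta+\rho^3).
\]
Take $\rho=\tau\min\{B^{-c_0}/2,\ 1/(200\Delta^6)\}$, so that $1/(\tau\rho^2)\lesssim1$. Then take $c_1$ large enough that $B^{c_0}(\gamma+\zeta)\le\tau\rho^2/2$. Lemma~\ref{lem:stable} gives $\CE(L)\le H_r^*+\eps$, and for large $c_1$, \eqref{eq:unif} gives the test loss bound.

\emph{Number of steps.} Return to the original coordinates. By \eqref{eq:mom}, within distance $1$ of the set $\{\cL_n\le\cL_n(0)\}$, the second and third derivatives of $\cL_n$ in unit directions are at most $B^{c_2}\sqrt p=\gamma/\eta$ in absolute value. A gradient step lowers $\cL_n$ by at least $\gamma\eta/2$. A curvature step lowers it by at least $\gamma\eta^2/2-\gamma\eta^2/6=\gamma\eta^2/3$. The count follows from $\cL_n\ge0$ and $\cL_n(0)\le d+\log K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}
\begin{proof}
\emph{Construction.} Let $p=d+1$. The labels are pairs $(\sigma,j)$ with $\sigma\in\{\pm1\}^d$ and $0\le j<2^d$. Number them by
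\[
\nu=2^dj+\sum_{i=1}^d2^{i-1}\frac{1+\sigma_i}{2}\in\{0,\dots,K-1\}.
\]
With $\chi=\prod_i\sigma_i$ and $a=\sqrt{12d}$, set
\[
\mu_{(\sigma,j)}=(a\sigma,\,f),\qquad f=\chi\cdot(K^7+K\nu).
\]
The diameter is at most $K^8$. Distinct classes have values of $f$ at least $K$ apart, so $H_1^*\le Ke^{-K^2/8}$ by \eqref{eq:sep}.

Let $L_0$ consist of the first $d$ coordinate vectors, and put $P=L_0L_0^\top$ and $v=e_{d+1}$. The spanning condition holds at $L_0$. Since $j$ is independent of $PX$, we have $H(P)\ge\frac12\log K$ and $R(L_0)\ge1-K^{-1/2}$.

\emph{First derivative.} Given $PX$, the variables $\sigma_1,\dots,\sigma_d,j$ are independent. The sign $\sigma_i$ has mean $m_i=\tanh(aX_i)$ and variance $s_i=\sech^2(aX_i)$. The $m_i$ are independent and have mean zero.

Averaged over $j$, the function $f$ is a linear combination of products $\prod_{l\in S}\sigma_l$ with $|S|\ge d-1\ge2$. The posterior covariance of such a product with $\sigma_i$ is $s_i\prod_{l\in S\setminus\{i\}}m_l$ if $i\in S$, and zero otherwise. Its expectation vanishes, so $g_{uv}'(0)=-\Gamma_{uv}=0$ for every $u$.

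\emph{Two moments.} Let $\phi$ be the standard normal density. The density of $X_i$ is $e^{-a^2/2}\phi(x)\cosh(ax)$, so
\[
\beta_1:=\E s_i=e^{-a^2/2}\!\int\!\phi(x)\sech(ax)\,dx,\qquad
\beta_2:=\E s_i^2=e^{-a^2/2}\!\int\!\phi(x)\sech^3(ax)\,dx .
\]
Both $\phi(x)$ and $\sech^2(ax)$ decrease in $|x|$. Chebyshev's association inequality, under the measure $\sech(ax)\,dx$, gives $\beta_2/\beta_1\ge\int\sech^3/\int\sech=1/2$. The bound $\cosh t\le e^{t^2/2}$ and Jensen's inequality give $\beta_1\ge e^{-a^2}\ge K^{-9}$.

\emph{Second derivative.} We have $C_{uu}=a^2\sum_iu_i^2s_i\le a^2$. The posterior variance of $\chi$ is $V=1-\prod_i(1-s_i)$, and $\max_is_i\le V\le\sum_is_i$. Since $|f-K^7\chi|\le K^2$,
\[
\tfrac12K^{14}V-K^4\le C_{vv}\le2K^{14}V+2K^4 .
\]
By \eqref{eq:rot} and $K\ge64$,
\begin{align*}
g_{uv}''(0)&\ge\E[C_{uu}C_{vv}]-\E C_{vv}\\
&\ge K^{14}\big(\tfrac12a^2\beta_2-2d\beta_1\big)-(a^2+2)K^4\ \ge\ d\,(K^5-14K^4)>0 .
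\end{align*}
Because $p=d+1$, these rotations give all tangent directions. So $P$ is a strict local minimum of $H$ among projections of rank $d$. Each of the three objectives is at least $H(Y\mid L^\top X)$, with equality at $L_0$ (using the Bayes classifier in case (c)). Each therefore has a local minimum there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
We reduce from graph coloring, as \citet{hardt} do for matrix completion. \citet{zuckerman} proved that for every $\theta>0$ it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\theta}$.

Choose $c>0$ with $28c\log(1+60\sqrt{a+1})\le1/2$, and suppose that the algorithm exists. We show how it finds an independent set of size at least $\sqrt N/2$ in any large $N$-vertex graph with chromatic number at most $N^c$.

\emph{Construction.} Assume that the graph has an edge. List all the edges, with repetitions, as $\{i_t,j_t\}$ for $t=1,\dots,N^2$. Put $K=2N^2$, $S=8(a+1)/c$ and $s=\lceil\sqrt{SN}\rceil$. In $\R^{N+1}$, with basis $e_0,\dots,e_N$, the means are
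\[
se_{i_t}+tKe_0\quad\text{and}\quad se_{j_t}+tKe_0,\qquad t=1,\dots,N^2 .
\]
Put $q=2\lceil N^c\rceil$, $k=\lceil24\log q\rceil$ and $r=k+1$. For large $N$, the diameter is at most $K^2$ and $r\le25c\log N$.

\emph{The promise holds.} Splitting large color classes gives a proper coloring with at most $q$ classes, each of size at most $4N/q$. Let $W$ be a random $q\times k$ sign matrix. By Hoeffding's inequality, two given rows differ in fewer than $k/4$ places with probability at most $e^{-k/8}\le q^{-3}$. Also $\E\|W^\top W-qI\|_F^2\le k^2q=o(q^2)$. So some $W$ has $\|W\|^2\le2q$ and all squared distances between rows at least $k$.

Let row $i$ of $A\in\R^{N\times k}$ be the row of $W$ indexed by the color of vertex $i$. Then $A^\top A\preceq(4N/q)W^\top W\preceq8NI$, so the projection onto the range of $A$ dominates $AA^\top/(8N)$.

Project onto this range together with $e_0$. The two classes with the same $t$ are at squared distance at least
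\[
\frac{s^2k}{8N}\ge24(a+1)\log N\ge8(a+1)\log K .
\]
Other pairs are at squared distance at least $K^2$. By \eqref{eq:sep}, $H_r^*\le K^{-a}$.

\emph{Finding an independent set.} Let $P$ project onto the range of the output. Its rank is $d\le r+c\log K\le28c\log N$. Put $z_i=sPe_i$. Every edge satisfies $\|z_i-z_j\|>2\sqrt{\log N}$. Otherwise its two classes alone would force
\[
R(L)\ge\frac2K\,\Phi\big(-\sqrt{\log N}\big)>K^{-2},
\]
where $\Phi$ is the normal distribution function.

Since $\sum_i\|z_i\|^2\le s^2d\le2SNd$, at least $N/2$ of the points satisfy $\|z_i\|^2\le4Sd\le900(a+1)\log N$. By comparing volumes in the range of $P$, a maximal $\sqrt{\log N}$-separated subset of these points has size at most
\[
(1+60\sqrt{a+1})^d\le\sqrt N .
\]
So some $z_i$ has at least $\sqrt N/2$ of the points within distance $\sqrt{\log N}$, and the vertices in this ball are independent. We find such a set by testing the $\lceil\sqrt N/2\rceil$ nearest points to each $z_i$.

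\emph{Coloring.} Given a graph on $N_0$ vertices, remove independent sets in this way while at least $\sqrt{N_0}$ vertices remain. Give each removed set, and each remaining vertex, its own color. If every call succeeds within its time bound, we use at most $3N_0^{3/4}$ colors. If a call fails, the chromatic number exceeds $N_0^{c/2}$, and we use $N_0$ colors. For large $N_0$ this is an $N_0^{1-c/2}$-approximation, a contradiction.

The last claim of the theorem follows from $R(L)\le H(Y\mid L^\top X)$. For a randomized algorithm, repeat each call and check its output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}

We use a group of classes whose accuracy jumps from near $0$ to near $1$ as more of its coordinates are retained. The construction is the classical one of nearly orthogonal signals close to channel capacity, together with the strong converse.

\begin{lemma}[Threshold Code]\label{lem:code}
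For each $0<\theta\le1/40$ there are integers $k$ and $M\ge2$, and rational vectors $w_1,\dots,w_M\in\R^k$ of common squared norm $\mathcal E$, such that for a uniform index $a$:
\begin{enumerate}[(i)]
\item $a$ can be recovered from $w_a+Z$ with probability at least $1-\theta$;
\item for every $0\preceq Q\preceq I_k$, we have $w_a^\top Qw_a\le(\tr Q/k+\theta)\mathcal E$ with probability at least $1-\theta/4$;
\item if $\nu_1,\dots,\nu_M$ are vectors of any dimension with $\Pr(\|\nu_a\|^2>(1-4\theta)\mathcal E)\le\theta/2$, then no rule recovers $a$ from $\nu_a+Z$ with probability greater than $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\to\infty$ and $k=\lceil\log^2M\rceil$. Draw independent uniform $s_1,\dots,s_M\in\{\pm1\}^k$. By Hoeffding's inequality, with probability tending to one, $\max_{a\ne b}|s_a^\top s_b|\le3k/\sqrt{\log M}$, and each of the $k^4$ empirical fourth moments is within $M^{-1/3}$ of its expectation. Fix such vectors. Let $w_a$ be a common rational multiple of $s_a$, chosen so that $1+\theta\le\mathcal E/(2\log M)\le1+2\theta$.

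For (i), maximize the score $w_b^\top(w_a+Z)/\sqrt{\mathcal E}$ over $b$. The correct score is $\sqrt{\mathcal E}+\mathcal O_P(1)$. By a union bound, all the others are at most $(1+o_P(1))\sqrt{2\log M}$.

For (ii), the mean square of $s_a^\top Qs_a-\tr Q$ is at most $2\|Q\|_F^2+k^4M^{-1/3}=o(k^2)$, uniformly in $Q$. Apply Chebyshev's inequality.

For (iii), compare $\mathcal N(\nu_a,I)$ with $\mathcal N(0,I)$. Under the former, the log-likelihood ratio has law $\mathcal N(\|\nu_a\|^2/2,\|\nu_a\|^2)$. If $\|\nu_a\|^2\le(1-4\theta)\mathcal E\le2(1-2\theta)\log M$, it exceeds $(1-\theta)\log M$ with probability $o(1)$, uniformly. The decision region $D_a$ of such an index then has probability at most $M^{1-\theta}\Pr(Z\in D_a)+o(1)$. The regions are disjoint, so the accuracy is at most $\theta/2+M^{-\theta}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Minimum vertex cover in graphs of maximum degree three is APX-hard \citep{alimonti}. Fix $\theta\le1/40$ so small that approximating it within a factor $1+700\theta$ is NP-hard. Take the code of Lemma~\ref{lem:code}, put $c=\theta/M$, and suppose that the algorithm exists.

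\emph{Construction.} Consider a large graph of maximum degree three with $N$ vertices, $e$ edges and no isolated vertex. Let $t$ be the size of a minimum cover; the reduction tries every value of $t$. Put $J=N+e$ and $K=JM$. Since $e\le3t$ and $N\le2e$, we have $J\le9t$.

The space has a block of $k$ coordinates for each vertex, and one further coordinate $e_0$. There are $J$ groups of $M$ classes. In the group of vertex $i$, class $a$ has mean $w_a$ in block $i$. In the group of edge $\{i,j\}$, it has mean $w_a$ in both blocks $i$ and $j$. All other blocks are zero. Finally, the $l$th group is shifted by $lKe_0$. The diameter is at most $K^2$. Set $r=kt+1$.

\emph{A good projection.} Keep $e_0$ and the blocks of a minimum cover. For large $K$, coordinate $e_0$ identifies the group with probability at least $1-\theta$. By Lemma~\ref{lem:code}(i), $1-R_r^*\ge(t+e)/J-2\theta$. So the output has accuracy at least $(t+e)/J-3\theta$.

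\emph{Bounding the accuracy.} Let $P$ project onto the range of the output, let $P_i$ be its $i$th diagonal block, and put $x_i=\tr P_i/k$. Since $cK=\theta J$, we have $\sum_ix_i\le t+2\theta J$. Let
\[
S=\{i:x_i>1-5\theta\},\qquad S'=\{i:1/5<x_i\le1-5\theta\},
\]
and let $u$ be the number of edges not covered by $S\cup S'$.

Reveal the group to the classifier, which can then subtract the shift. For a vertex outside $S$, parts (ii) and (iii) of the lemma bound the accuracy within its group by $\theta$. For an uncovered edge $\{i,j\}$, the projected mean has squared norm at most $2w_a^\top P_iw_a+2w_a^\top P_jw_a$. With probability at least $1-\theta/2$ this is at most $(4/5+4\theta)\mathcal E\le(1-4\theta)\mathcal E$, so the same bound holds. The overall accuracy is therefore at most $(|S|+e-u)/J+\theta$.

\emph{Recovering a cover.} The two bounds on the accuracy, and the bound on $\sum_ix_i$, give
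\[
0\le u\le|S|-t+4\theta J,\qquad|S|+|S'|/5\le t+7\theta J .
\]
Hence $u\le11\theta J$ and $|S'|\le55\theta J$. Adding an endpoint of each uncovered edge to $S\cup S'$ produces a vertex cover of size at most $t+73\theta J\le(1+700\theta)t$. This is a contradiction.
\end{proof}

\end{document}
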